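# A SHORT CONVERGENCE PROOF FOR GLOBAL DYNAMICAL SOLVERS OF NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Karafyllis and Krstic on global dynamical solvers for nonconvex nonlinear programming problems. For their vector field and under their assumptions, we show that: (a) all solutions approach the set of Karush-Kuhn-Tucker points, (b) these points are precisely the equilibria, (c) the isolated ones that are strict local minima are asymptotically stable, and (d) feasibility is preserved. The constraint violation is shown to decay exponentially, so that its effect on the objective function is integrable in time. One integration then replaces the extensions of LaSalle's theorem and the feedback stabilization theorem of the original proof.

## 1. Introduction

Differential equations that solve a Nonlinear Programming (NLP) problem from infeasible initial points go back at least to Tanabe [10] and Yamashita [11]. Later designs can be found in [1,3,7,12]. Building on the interior-point solver of [4], Karafyllis and Krstic [5] found an explicit vector field that handles both equality and inequality constraints, is locally Lipschitz on the whole space, and needs no convexity. Its properties form the main result of [5], Theorem 5.3. (Statement and equation numbers of [5] refer to the arXiv version.)

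The only proof of that theorem known to us is the original one. It passes through two extensions of LaSalle's theorem, which use two nonsmooth combinations of the objective function $\theta$ and a penalty function $V$. It then needs a feedback stabilization theorem, an auxiliary function describing a neighborhood of the feasible set, a comparison function of class $K_\infty$, and a chain of weighted matrix estimates. The proof given here needs none of these. It rests on three observations:

1) The quantity $|\nabla V|^2$ is the value, at the vector of constraint violations, of a quadratic form whose definiteness is exactly the constraint qualification. This gives $|\nabla V|^2\ge\rho V$ on the whole space, with $\rho$ continuous and positive.

2) Consequently $V$ decays exponentially along bounded solutions, and the inequality for the derivative of $\theta$ can simply be integrated. The resulting estimate yields both convergence and stability.

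3) A single sign condition shows both that $V$ cannot increase and that every Karush-Kuhn-Tucker (KKT) point is an equilibrium.

Several ingredients come from earlier work. The inequality in 1) is of Polyak-Łojasiewicz type [8], and [5] obtains it near the feasible set by a longer computation. Our boundedness argument, the identity (A.2), the definiteness argument for the matrix $Q$ and the formula for the multipliers follow [5]; they are all proved again below. Exponential decay of the constraint violation is a standard tool for flows in which it is imposed by design [3,10,11,12]. The closest precedent for 2) is the work of Muehlebach and Jordan [7], who combine such decay with a variant of Barbalat's lemma for a different, discontinuous flow. Separate dissipation inequalities for feasibility and optimality also appear in the local analysis of Newton-type iterations in [2].

Section 2 recalls the problem and the solver. Section 3 contains the integral estimate, and Section 4 uses it to prove the theorem. Section 5 discusses special cases and an example, and Section 6 concludes. Two algebraic lemmas are proved in the Appendix.

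*Notation and standard facts.*

* A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and gradients are row vectors. The adjugate of a square matrix $P$ satisfies $P\,\mathrm{adj}(P)=\det(P)I$.

* The vectors $y^+$ and $y^-$ have components $\max(0,y_j)$ and $\min(0,y_j)$. Inequalities between vectors are componentwise.

* Let $f:\Re^n\to\Re^n$ be locally Lipschitz. A maximal forward solution of $\dot x=f(x)$, $x(0)=x_0$, that stays in a compact set exists for all $t\ge0$. It approaches its positive limit set $\omega(x_0)$, which is non-empty, compact, connected and invariant [6,9].

* Barbalat's lemma [6, Lemma 8.2]: a uniformly continuous function on $[0,+\infty)$ with a convergent integral tends to zero at infinity.

## 2. Problem Description

Let $\theta:\Re^n\to\Re$, $h:\Re^n\to\Re^m$ with $m<n$, and $g:\Re^n\to\Re^k$ be of class $C^2$. The problem is

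$$\min\{\theta(x):x\in S\},\qquad S:=\{x\in\Re^n: h(x)=0,\ g(x)\le0\}.\tag{2.1}$$

Let $A(x)\in\Re^{m\times n}$ and $B(x)\in\Re^{k\times n}$ be the Jacobians of $h$ and $g$. Omitting the argument $x$, we set

$$V:=\tfrac12|h|^2+\tfrac12|g^+|^2,\qquad D:=\mathrm{diag}(g^-).$$

Then $S=\{V=0\}$, and

$$(\nabla V)'=A'h+B'g^+,\qquad Dg^+=0.\tag{2.2}$$

At a feasible point, $D\mu=0$ says that $\mu_j=0$ for every inactive constraint. Hence the set $\Phi$ of KKT points consists of the points $x\in S$ at which

$$(\nabla\theta)'+A'\lambda+B'\mu=0,\qquad \mu\ge0,\qquad D\mu=0\tag{2.3}$$

for some $\lambda\in\Re^m$, $\mu\in\Re^k$.

To describe the solver of [5], define

$$d:=\det(AA'),\qquad H:=dI-A'\,\mathrm{adj}(AA')A,\qquad Q:=d\,BHB'-d^2D,\qquad q:=\det Q,$$

$$R:=HB'\,\mathrm{adj}(Q),\qquad N:=qI-d\,RB,\qquad u:=R'(\nabla\theta)',$$

$$F:=d^4R\,(Du-u^+)-d\,NHN'(\nabla\theta)'.\tag{2.4}$$

Given locally Lipschitz functions $\sigma,\psi_1,\psi_2:\Re^n\to(0,+\infty)$, the solver is

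$$\dot x=f(x),\qquad f:=\sigma\Big(\psi_1F-\psi_2(\nabla V)'-\big(|\nabla V|^2I-(\nabla V)'\nabla V\big)(\nabla\theta)'\Big).\tag{2.5}$$

These are formulas (5.8) and (5.16) of [5]. The field $f$ is locally Lipschitz, because it is built from locally Lipschitz functions by sums, products and positive or negative parts. Multiplying (2.5) by $\nabla\theta$ gives $\nabla\theta f=\sigma a$, where

$$a:=\psi_1\nabla\theta F-\psi_2\nabla V(\nabla\theta)'-\Big(|\nabla V|^2|\nabla\theta|^2-\big(\nabla V(\nabla\theta)'\big)^2\Big).\tag{2.6}$$

In this notation, the assumptions of [5, Theorem 5.3] read as follows.

**(A1)** *The set $\{x:V(x)\le V(z),\ \theta(x)\le\theta(y)\}$ is compact whenever $V(y)\le V(z)$.*

**(A2)** *At each point of $S$, the equations $A'\lambda+B'\mu=0$, $D\mu=0$ force $\lambda=0$, $\mu=0$.*

**(A3)** *$\nabla V(x)\neq0$ for all $x\notin S$.*

**(A4)** *The functions $\psi_1,\psi_2$ are such that each $z\in\Re^n$ admits a point $y_z$ with $V(y_z)\le V(z)$ and $\theta(y_z)\ge\theta(z)$ for which*

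$$V(x)\le V(z)\ \text{ and }\ a(x)>0\quad\Longrightarrow\quad\theta(x)\le\theta(y_z).$$

Assumption (A2) is the linear independence of the gradients of the equality constraints and the active inequality constraints.

## 3. An Integral Estimate

The following elementary lemma takes the place of Sections 3 and 4 of [5].

**Lemma 3.1:** *Let $f:\Re^n\to\Re^n$ be locally Lipschitz, and let $V\ge0$ and $\theta$ be of class $C^1$. Suppose that there are continuous functions $c>0$, $b\ge0$, $w\ge0$ such that*

$$\nabla Vf\le-cV,\qquad \nabla\theta f\le-w+b\sqrt V\qquad\text{on }\Re^n.\tag{3.1}$$

*Then for each non-empty compact set $K$ there are constants $\kappa>0$, $M\ge0$ such that every solution of $\dot x=f(x)$, $x(0)=x_0$, with $x([0,t])\subseteq K$ satisfies*

$$V(x(t))\le e^{-2\kappa t}V(x_0),\tag{3.2}$$

$$\theta(x(t))+\int_0^tw(x(s))\,ds\le\theta(x_0)+M\sqrt{V(x_0)}.\tag{3.3}$$

**Proof:** Take $\kappa:=\frac12\min_Kc$ and $M:=\kappa^{-1}\max_Kb$. By the first inequality in (3.1), $e^{2\kappa s}V(x(s))$ is non-increasing on $[0,t]$, which gives (3.2). The second inequality then yields

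$$\frac{d}{ds}\theta(x(s))+w(x(s))\le M\kappa e^{-\kappa s}\sqrt{V(x_0)}.$$

Integration over $[0,t]$ gives (3.3). ◁

## 4. Analysis of the Dynamical NLP Solver

Two pointwise facts are needed to verify (3.1) for the solver. Both are proved in the Appendix.

**Lemma 4.1:** *Under (A2) and (A3), there is a continuous function $\rho:\Re^n\to(0,+\infty)$ such that $|\nabla V|^2\ge\rho V$ on $\Re^n$.*

**Lemma 4.2:** *Under (A2), the field (2.4) has the following properties.*

(a) *$\nabla\theta F\le0$ on $\Re^n$.*

(b) *At every point of $\Re^n$, $(A'\lambda+B'\mu)'F\le0$ for all $\lambda\in\Re^m$ and all $\mu\ge0$ with $D\mu=0$.*

(c) *For $x\in S$, the conditions $\nabla\theta(x)F(x)=0$, $F(x)=0$ and $x\in\Phi$ are equivalent.*

**Theorem 4.3 (Karafyllis and Krstic [5, Theorem 5.3]):** *Assume (A1)-(A4), and let $\sigma$ be any positive locally Lipschitz function. Then system (2.5) has the following properties.*

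i) *The solution starting at any $x_0\in\Re^n$ exists for all $t\ge0$ and is bounded. Its limit set $\omega(x_0)$ is a non-empty, compact, connected, invariant subset of $\Phi$.*

ii) *The set of equilibria is exactly $\Phi$.*

iii) *An isolated point of $\Phi$ that is a strict local minimum of (2.1) is locally asymptotically stable.*

iv) *The set $S$ is positively invariant.*

**Proof:** By (2.2), Lemma 4.2(b) applies with $(\lambda,\mu)=(h,g^+)$ and gives $\nabla VF\le0$. The last term of (2.5) is orthogonal to $(\nabla V)'$. Hence Lemma 4.1 yields

$$\nabla Vf\le-\sigma\psi_2|\nabla V|^2\le-\sigma\psi_2\rho\,V.$$

Put $w:=-\sigma\psi_1\nabla\theta F$. By Lemma 4.2(a),(c),

$$w\ge0,\qquad\Phi=\{x:V(x)=w(x)=0\}.\tag{4.1}$$

From (2.6), the Cauchy-Schwarz inequality and (2.2) we get

$$\nabla\theta f\le-w+\sigma\psi_2|\nabla\theta|\,|\nabla V|\le-w+\sigma\psi_2|\nabla\theta|\,\big|[A'\ \ B']\big|\sqrt{2V}.$$

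Thus (3.1) holds. In particular, $V$ is non-increasing along solutions.

*Proof of i).* Let $y$ be the point that (A4) provides for $z=x_0$. Since $V(x(t))\le V(x_0)$, we have $\frac{d}{dt}\theta(x(t))=\sigma a\le0$ whenever $\theta(x(t))>\theta(y)$. The $C^1$ function $\big((\theta(x(t))-\theta(y))^+\big)^2$ is therefore non-increasing, and it vanishes at $t=0$. So the solution stays in

$$K:=\{x:V(x)\le V(x_0),\ \theta(x)\le\theta(y)\},$$

which is compact by (A1). In view of the standard facts in Section 1, only the inclusion $\omega(x_0)\subseteq\Phi$ remains to be shown.

Estimate (3.2) gives $V(x(t))\to0$. Since $\theta$ is bounded on $K$, estimate (3.3) gives $\int_0^\infty w(x(t))\,dt<+\infty$. The integrand is uniformly continuous, because $w$ is uniformly continuous on $K$ and $\dot x$ is bounded. By Barbalat's lemma, $w(x(t))\to0$. Hence $V=w=0$ on $\omega(x_0)$, and (4.1) gives the inclusion.

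*Proof of ii).* At a point of $\Phi$ we have $\nabla V=0$ by (2.2) and $F=0$ by Lemma 4.2(c), so $f=0$. Conversely, an equilibrium $x_0$ satisfies $\{x_0\}=\omega(x_0)\subseteq\Phi$.

*Proof of iii).* Let $x^*$ be such a point. Let $K$ be any closed ball centered at $x^*$, small enough that $K\cap\Phi=\{x^*\}$ and $\theta>\theta(x^*)$ on $(K\cap S)\setminus\{x^*\}$. Let $M$ be the constant of Lemma 3.1 for this ball.

At each point of the sphere $\partial K$, either $V>0$ or $\theta>\theta(x^*)$. By compactness, there is $\eta>0$ with

$$\max\big(V,\ \theta-\theta(x^*)\big)\ge\eta\quad\text{on }\partial K.\tag{4.2}$$

All $x_0$ sufficiently close to $x^*$ lie in the interior of $K$ and satisfy

$$V(x_0)<\eta,\qquad\theta(x_0)-\theta(x^*)+M\sqrt{V(x_0)}<\eta.$$

The solution from such a point never reaches $\partial K$: at the first time it did, (3.2) and (3.3) would contradict (4.2). Since $K$ can be arbitrarily small, $x^*$ is stable. Moreover, i) gives $\omega(x_0)\subseteq K\cap\Phi=\{x^*\}$, so $x(t)\to x^*$.

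*Proof of iv).* The function $V\ge0$ is non-increasing along solutions, and $S=\{V=0\}$. ◁

**Remark 4.4:** The proof also provides rates, which are not part of [5, Theorem 5.3]. Along every solution, the constraint violation decays exponentially by (3.2), and $\min_{0\le s\le t}w(x(s))=O(1/t)$ by (3.3).

## 5. Special Cases and an Example

The argument also covers $m=0$ or $k=0$, if the determinant of an empty matrix is taken to be $1$. Without equality constraints, $d=1$, $H=I$ and $Q=BB'-D$. Without inequality constraints, $q=1$, $N=I$ and $F=-d\,H(\nabla\theta)'$. These are the two solvers of [5, Section 6].

**Example 5.1:** Take $\theta(x)=x_1^2+x_2^2$, $h(x)=x_1-1$, $k=0$ and $\sigma=\psi_1=\psi_2=1$, an instance of [5, Example 7.2]. System (2.5) becomes

$$\dot x_1=-(x_1-1),\qquad\dot x_2=-2x_2\big(1+(x_1-1)^2\big).$$

For $0<\varepsilon<1$, the solution from $x_0=(1-\varepsilon,0)'$ is $x(t)=(1-\varepsilon e^{-t},0)'$. Here $V(x(t))=e^{-2t}V(x_0)$ and $\sqrt{V(x_0)}=\varepsilon/\sqrt2$, while $\theta$ increases in total by $2\varepsilon-\varepsilon^2$. So the decay in (3.2) is in general no faster than exponential, and the square root in (3.3) cannot be replaced by a higher power of $V(x_0)$. ◁

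## 6. Concluding Remarks

Theorem 5.3 of [5] has been obtained, with unchanged assumptions and vector field, from two pointwise lemmas and one integration. Assumptions (A1) and (A4) serve only to bound the solutions, while (A2) and (A3) make the loss of monotonicity of $\theta$ integrable in time. The extensions of LaSalle's theorem in [5] also apply to systems in which $V$ decays more slowly. We have not reproved those general results, since the solver does not need them.

## References

[1] A. Allibhoy and J. Cortés, "Control-Barrier-Function-Based Design of Gradient Flows for Constrained Nonlinear Programming", *IEEE Transactions on Automatic Control*, 69, 2024, 3499-3514.

[2] T. Cunis and I. Kolmanovsky, "Vector Lyapunov Functions for Nonconvex Constrained Optimization", arXiv:2611.08729, 2026.

[3] F. Feppon, G. Allaire and C. Dapogny, "Null Space Gradient Flows for Constrained Optimization with Applications to Shape Optimization", *ESAIM: Control, Optimisation and Calculus of Variations*, 26, 2020, article 90.

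[4] I. Karafyllis, "Feedback Stabilization Methods for the Solution of Nonlinear Programming Problems", arXiv:1211.1123, 2012.

[5] I. Karafyllis and M. Krstic, "Global Dynamical Solvers for Nonlinear Programming Problems", *SIAM Journal on Control and Optimization*, 55, 2017, 1302-1331; arXiv:1512.06955.

[6] H. K. Khalil, *Nonlinear Systems*, 3rd Edition, Prentice Hall, 2002.

[7] M. Muehlebach and M. I. Jordan, "On Constraints in First-Order Optimization: A View from Non-Smooth Dynamical Systems", arXiv:2107.08225, 2021.

[8] B. T. Polyak, "Gradient Methods for the Minimisation of Functionals", *USSR Computational Mathematics and Mathematical Physics*, 3, 1963, 864-878.

[9] A. M. Stuart and A. R. Humphries, *Dynamical Systems and Numerical Analysis*, Cambridge University Press, 1998.

[10] K. Tanabe, "A Geometric Method in Nonlinear Programming", *Journal of Optimization Theory and Applications*, 30, 1980, 181-210.

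[11] H. Yamashita, "A Differential Equation Approach to Nonlinear Programming", *Mathematical Programming*, 18, 1980, 155-168.

[12] R. Zhang, A. Raghunathan, J. Shamma and N. Li, "Constrained Optimization From a Control Perspective via Feedback Linearization", arXiv:2503.12665, 2025.

## Appendix

**Proof of Lemma 4.1:** Let $\ell(x)\ge0$ be the least eigenvalue of the quadratic form

$$(\lambda,\mu)\mapsto|A'\lambda+B'\mu|^2+|D\mu|^2.$$

The function $\ell$ is continuous, and (A2) says that it is positive on $S$. By (2.2), the value of the form at $(h,g^+)$ is $|\nabla V|^2$, so $|\nabla V|^2\ge2\ell V$. Adding $V|\nabla V|^2$ to both sides and dividing by $1+V$ gives

$$|\nabla V|^2\ge\rho V,\qquad\rho:=\frac{2\ell+|\nabla V|^2}{1+V}.$$

The continuous function $\rho$ is positive on $S$ because $\ell$ is, and positive outside $S$ by (A3). ◁

**Proof of Lemma 4.2:** We have $d\ge0$, and the definition of $H$ gives $H'=H$ and $AH=0$. Hence $HA'=0$ and $H^2=d\,H$. If $d>0$, the same definition shows that $\ker H\subseteq\operatorname{range}A'$. The matrix $Q$ is symmetric and $D$ is negative semidefinite, so

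$$\xi'Q\xi=|HB'\xi|^2-d^2\,\xi'D\xi\ge0\quad\text{for all }\xi\in\Re^k,\tag{A.1}$$

and therefore $q\ge0$.

(a) Since $\nabla\theta R=u'$ and $d\,H=H'H$, formula (2.4) gives

$$\nabla\theta F=d^4\,u'Du-d^4|u^+|^2-|HN'(\nabla\theta)'|^2.\tag{A.2}$$

All three terms are non-positive.

(b) From $AH=0$ we get $AR=0$ and $ANH=qAH=0$, so $AF=0$. Next, $D\mu=0$ implies $d\,\mu'BHB'=\mu'Q$. Multiplying on the right by $\mathrm{adj}(Q)$ gives $d\,\mu'BR=q\mu'$, and hence $\mu'BN=0$. For $\mu\ge0$ it follows that

$$(A'\lambda+B'\mu)'F=\mu'BF=d^3q\,\mu'(Du-u^+)=-d^3q\,\mu'u^+\le0.$$

(c) Let $x\in S$. By (A2), the rows of $A$ are independent, so $d>0$. If $Q\xi=0$, then (A.1) gives $D\xi=0$ and $B'\xi\in\ker H\subseteq\operatorname{range}A'$, so $\xi=0$ by (A2). Thus $q>0$.

Suppose that $\nabla\theta F=0$. By (A.2),

$$Du=0,\qquad u^+=0,\qquad HN'(\nabla\theta)'=0,$$

so $F=0$. Moreover, the vector $\mu:=-(d/q)u$ satisfies $\mu\ge0$, $D\mu=0$ and

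$$(\nabla\theta)'+B'\mu=q^{-1}N'(\nabla\theta)'\in\ker H\subseteq\operatorname{range}A'.$$

This is (2.3), so $x\in\Phi$.

Conversely, $F=0$ trivially implies $\nabla\theta F=0$. If $x\in\Phi$, then (2.3) and (b) give $\nabla\theta F=-(A'\lambda+B'\mu)'F\ge0$, and (a) forces $\nabla\theta F=0$. ◁
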